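# Short Proofs of the Color and Score Bounds for the Weighted Vertex Coloring Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the weighted vertex coloring problem (WVCP) with strictly positive weights. Goudet, Grelier and Lesaint bounded the number of colors and the score of every optimal solution by the chromatic numbers of the subgraphs formed by vertices of equal weight. We prove their theorem in full with a single exchange of colors and no auxiliary lemma. The argument also refines the bound on the number of colors when an upper bound on the optimal score is known. We then derive their second theorem, on the existence of compact solutions, from a lexicographic choice.

## 1 Introduction

In the weighted vertex coloring problem (WVCP), the vertices of a graph are grouped into independent sets and each set is charged the weight of its heaviest vertex. The problem was introduced by [Guan and Zhu, 1997]. It models, among other things, the scheduling of compatible jobs in batches [Demange *et al.*, 2007].

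Formally, an instance consists of a finite simple graph $G=(V,E)$ and a weight function $w$ from $V$ to the positive integers. A *coloring* $S$ is a partition of $V$ into non-empty independent sets, called *colors*. The weight of a color $C$ is $w(C)=\max_{v\in C}w(v)$, and the *score* of $S$ is $f(S)=\sum_{C\in S}w(C)$. A coloring is *optimal* if its score is minimum.

An optimal coloring may need more colors than the chromatic number $\chi(G)$, so exact methods need a bound on how many colors to allow. It is known that $\Delta+1$ colors suffice, where $\Delta$ is the maximum degree. Demange, de Werra, Monnot and Paschos also obtained the bound $1+r(\chi(G)-1)$ for instances with $r$ distinct weights [Demange *et al.*, 2002; Demange *et al.*, 2007]. As we recall it, their argument recolors the lightest colors of an optimal solution, and we borrow that idea. The bounds proved here are those of [Goudet *et al.*, 2023, Theorem 1], which treat each weight value separately.

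In this note, we first prove these bounds by comparing two sorted lists of colors and making one exchange at the first rank where the comparison fails (Section 2). We then prove the compactness theorem of [Goudet *et al.*, 2023, Theorem 2], replacing the recursive algorithm that its authors describe by a lexicographic minimum (Section 3). Neither proof relies on a cited result. The original proofs appear in a supplement to that paper which we were unable to consult. We therefore cannot offer a line-by-line comparison with them, and we know of no other proof of the bounds.

## 2 Bounds on Number of Colors and Score

This section proves the main theorem. We write $W$ for the set of weights occurring in $G$ and, for $t\in W$, we write $G_t$ for the subgraph induced by the vertices of weight $t$.

**Theorem 1** ([Goudet *et al.*, 2023]). *Let $S^*=\{V_1,\dots,V_k\}$ be any optimal coloring of a* WVCP *instance $(G,w)$. Then*

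$$k\le\sum_{t\in W}\chi(G_t)\qquad\text{and}\qquad f(S^*)\le\sum_{t\in W}t\,\chi(G_t).$$

*Proof.* Color each $G_t$ with $\chi(G_t)$ colors of its own. This gives a coloring $\{T_1,\dots,T_m\}$ of $G$ with $m=\sum_t\chi(G_t)$ colors and score $\sum_t t\,\chi(G_t)$, which proves the second bound.

Number the colors of both colorings from lightest to heaviest. Put $a_i=w(V_i)$ and $b_i=w(T_i)$, with $b_i=+\infty$ for $i>m$. The first bound says that $b_k$ is finite, so it suffices to show that

$$b_i\le a_i\qquad(1\le i\le k).\tag{1}$$

Otherwise, let $j$ be the first rank with $a_j<b_j$, and note that $j\le m+1$. Every vertex of $V_1,\dots,V_j$ weighs less than $b_j$. It therefore lies in one of $T_1,\dots,T_{j-1}$, since all vertices of $T_i$ weigh exactly $b_i$. Hence the independent sets

$$T_1,\dots,T_{j-1},\;V_{j+1},\dots,V_k$$

cover $V$. Keeping each vertex in only one of them and discarding empty sets, we get a coloring of score at most

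$$\sum_{i<j}b_i+\sum_{i>j}a_i\;\le\;\sum_{i\ne j}a_i\;<\;f(S^*),$$

a contradiction. □

Consider the path $v_1v_2v_3v_4$ with weights $3,1,1,3$. The colors $T_i$ are $\{v_2\}$, $\{v_3\}$ and $\{v_1,v_4\}$, so the bounds are $3$ colors and a score of $5$. Both are attained, since the only coloring with two colors has score $6$ and any coloring with more colors has score at least $5$.

Call a coloring *uniform* if, within each color, all vertices have the same weight. The proof of (1) uses no other property of $\{T_1,\dots,T_m\}$. It thus applies to arbitrary colorings of the graphs $G_t$, such as those returned by a heuristic, and gives the following refinement.

**Corollary 1.** *Let $b_1\le\dots\le b_m$ be the color weights of a uniform coloring of $(G,w)$, and let $U$ be an upper bound on the optimal score. Then the number $k$ of colors of any optimal coloring satisfies $k\le m$ and $b_1+\dots+b_k\le U$.*

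*Proof.* By (1), we have $k\le m$ and $b_1+\dots+b_k\le a_1+\dots+a_k\le U$. □

For instance, take a star on $n\ge2$ vertices with weight $1$ at the center and weights $2,\dots,n$ at the leaves. Theorem 1 and the bound $\Delta+1$ both allow $n$ colors. The coloring with two colors gives $U=n+1$, and Corollary 1 then yields $k(k+1)/2\le n+1$.

## 3 Compact Solutions

This section proves the second theorem of [Goudet *et al.*, 2023], whose setting we first recall. The vertices are numbered $1,\dots,n$ so that $w(1)\ge\dots\ge w(n)$, and a number $\kappa$ of available colors is fixed. A *solution* is a map $s:\{1,\dots,n\}\to\{1,\dots,\kappa\}$ taking different values on adjacent vertices. Its score $f(s)$ is that of the coloring formed by its non-empty classes.

**Definition 1.** *A solution $s$ is* d-sorted *if its colors form an initial segment $1,\dots,k$ and make their first appearances in this order in the word $s(1)\cdots s(n)$. It is* compact *if, for every vertex $v$, $s(v)$ is the least positive integer not used on a neighbor of $v$.*

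Choosing a lexicographically least solution is a standard way to break symmetries [Crawford *et al.*, 1996], and the link between optimal weighted colorings and first-fit colorings goes back to [Guan and Zhu, 1997]. Here one lexicographic choice gives every required property.

**Theorem 2** ([Goudet *et al.*, 2023]). *Suppose that a solution with at most $\kappa$ colors exists. There is a map $g$ from d-sorted solutions to d-sorted solutions such that, for every $s$, $g(s)$ is compact, $f(g(s))\le f(s)$ and $g(g(s))=g(s)$.*

*Proof.* Among all solutions of score at most $f(s)$, d-sorted or not, let $g(s)=p$ be the one whose word $p(1)\cdots p(n)$ is lexicographically least.

If a color $c>1$ appeared in $p$ with no earlier occurrence of $c-1$, exchanging the names $c$ and $c-1$ would give a smaller word with the same score. So $p$ is d-sorted.

Suppose that a color $c<p(v)$ is used on no neighbor of $v$. As $p$ is d-sorted, $c$ is used on some vertex $u<v$, and $w(u)\ge w(v)$. Moving $v$ to color $c$ therefore gives a solution with a smaller word and no greater score, which is impossible. So $p$ is compact.

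Finally, the solutions of score at most $f(p)$ include $p$ and are among those of score at most $f(s)$. Their least element is therefore $p$, that is, $g(p)=p$. □

The theorem asserts only that $g$ exists, and we do not claim that this particular $g$ can be computed efficiently. A compact solution gives each vertex $v$ a color at most $\deg(v)+1$. Applying $g$ to an optimal d-sorted solution with $\kappa=n$ thus shows that some optimal coloring is d-sorted, compact and uses at most $\Delta+1$ colors. This is Corollary 1 of [Goudet *et al.*, 2023].

## 4 Conclusion

We proved the color and score bounds of Goudet, Grelier and Lesaint from one observation: with positive weights, the $i$-th lightest color of an optimal coloring is at least as heavy as the $i$-th lightest color of any uniform coloring. The same observation turns an upper bound on the score into an upper bound on the number of colors. We also obtained their compactness theorem from a lexicographic minimum. Whether the refined bound speeds up exact solvers remains to be tested.
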